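# Uniform Coresets Are Near-Optimal for All Monotone Classification Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified uniform sampling has been proposed as a coreset for non-decomposable classification measures. We prove that, for linear classifiers and in the worst case over datasets, no other summary does substantially better. This holds for every function of the confusion matrix and every monotone function of the ROC curve, with no continuity assumption. Let $d\ge4$. If all datasets in $\mathbb R^d$ have $\epsilon$-coresets of size $m$, even with synthetic points and real weights, then a stratified uniform sample of size $\tilde O(d+m^{1+1/(d-3)})$ is an $O(\epsilon)$-coreset. A similar statement holds against arbitrary data structures. The exponent cannot be reduced below $1+1/(d-1)$. We also settle the coreset question for AUC, where the optimal number of reweighted data points is $\tilde\Theta(d\,\epsilon^{-2+2/d})$ for every $d\ge2$.

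## 1 Introduction

Classifiers are usually trained on a sum of pointwise losses and then judged by something else: the F1 score, the Matthews correlation coefficient (MCC), the area under the ROC curve (AUC), or average precision. These measures are not sums over data points, so the usual importance sampling constructions of coresets do not apply to them.

Malaviya, Dasgupta and Chhaya (2023) began the study of coresets for such measures. They showed that stratified uniform sampling preserves F1 and MCC on certain sets of good classifiers, and found it competitive with more elaborate methods in experiments. They suggested that it cannot be improved much, and that the same should hold for most measures of the contingency table. Their lower bounds concern a stronger guarantee than their upper bounds, namely relative error on all classifiers, so optimality was not established. They left AUC open.

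We prove an optimality theorem that covers all these measures at once. Our contributions are as follows.

1. **Optimality against all coresets.** For every monotone measure, if $\epsilon$-coresets of size $m$ always exist, then $\tilde O(d+m^{1+1/(d-3)})$ uniform samples from each class give error $40\epsilon$. For $d\ge\log m$ this is $\tilde O(d+m)$. The competing coreset may be tailored to the measure and may use points that are not in the data (Theorem 5.3).
2. **Optimality against all data structures.** If $s$ bits suffice for error $\epsilon$, then $\tilde O(d+s^{1+1/(d-3)}/d)$ samples give error $8\epsilon$ (Theorem 5.3).
3. **A rule for the optimal size.** Both bounds are governed by one modulus of continuity of the measure. Computing it gives the optimal sizes for partial AUC and average precision, up to logarithms, once $d$ is at least logarithmic (Theorem 6.1).
4. **AUC in every dimension.** The optimal size of a reweighted subset is $\tilde\Theta(d\,\epsilon^{-2+2/d})$, with no logarithmic gap for fixed $d$ (Theorem 6.2). So the exponent in item 1 must be at least $1+1/(d-1)$.

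Definitions and earlier work are in Sections 2 and 3. Section 4 contains the lower bounds, which are the main part of the proof. Section 5 matches them by uniform sampling, and Section 6 treats AUC and its relatives.

## 2 Background

A *dataset* is a pair $X=(P,N)$ of finitely supported probability distributions on $\mathbb R^d$, the weighted positive and negative classes. Its size is the sum of the two support sizes. The class ratio $\rho=Y^-/Y^+$ is fixed and is regarded as a parameter of the measure.

A *query* is an affine function $q$, which predicts positive where $q>0$. Its ROC curve is the polygonal path through the points $(N(q>t),P(q>t))$ as $t$ decreases. The point for $t=0$ determines the confusion matrix.

A *profile* is a nondecreasing polygonal path from $(0,0)$ to $(1,1)$ with one marked point. The profile of $(X,q)$ is the ROC curve marked at $t=0$. Write $R\preceq R'$ if the path of $R'$ is nowhere below that of $R$, and the mark of $R'$ is weakly above and to the left of the mark of $R$.

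**Definition 2.1 (Measure).** A *monotone measure* is a real function $\Psi$ on profiles such that $R\preceq R'$ implies $\Psi(R)\le\Psi(R')$. We write $\Psi(X,q)$ for its value on the profile of $(X,q)$.

Examples are accuracy, F1, MCC (see Gösgens et al. 2021), G-mean, AUC, partial AUC and average precision. If $\Psi$ is monotone and $\gamma>0$, so is $\log\max(\Psi,\gamma)$. Approximating the latter gives a weak coreset, which has relative error on good queries and does not overrate the others.

**Definition 2.2 (Coreset and sketch).** An *$\epsilon$-coreset* of $X$ is any dataset $X'$ with $|\Psi(X',q)-\Psi(X,q)|\le\epsilon$ for all $q$. It is a *subset coreset* if it only reweights the points of each class. An *$s$-bit $\epsilon$-sketch* maps each dataset to a string in $\{0,1\}^s$ from which a fixed decoder recovers every $\Psi(X,q)$ within $\epsilon$. Running time is unrestricted.

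A *stratified uniform sample* replaces $P$ and $N$ by the empirical distributions of independent draws from them.

Let $x,y\in[0,1]^{K-1}$ be nondecreasing, with $x_0=y_0=0$ and $x_K=y_K=1$, and fix an index $1\le j_0<K$. The *staircase* $S(x,y)$ is the profile that goes from each $(x_{j-1},y_{j-1})$ first up and then right to $(x_j,y_j)$, marked at $(x_{j_0},y_{j_0})$. Put
$$h(u,v)=\max\left\{|\sqrt u-\sqrt v|,\ |\sqrt{1-u}-\sqrt{1-v}|\right\}.$$
This is a metric with $h^2\le|u-v|\le2h$. For vectors, take the maximum over coordinates.

**Definition 2.3 (Modulus).** With suprema over all $K$, $j_0$ and all vectors as above, let
$$\omega_+(\alpha)=\sup_{h(y,y')\le\alpha}|\Psi(S(x,y))-\Psi(S(x,y'))|,$$
$$\omega_-(\alpha)=\sup_{h(x,x')\le\alpha}|\Psi(S(x,y))-\Psi(S(x',y))|,$$
and $\omega=\max(\omega_+,\omega_-)$.

**Lemma 2.4.** *Let $\alpha_\pm>0$. Let profiles $R,R'$ have vertex lists $(x_j,y_j)_j$ and $(x'_j,y'_j)_j$, possibly with repetitions, marked at the same index. If $h(y,y')\le\alpha_+/2$ and $h(x,x')\le\alpha_-$, then $|\Psi(R)-\Psi(R')|\le\omega_+(\alpha_+)+\omega_-(\alpha_-)$.*

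*Proof.* The function $h^2$ is jointly convex, so subdividing corresponding edges in equal proportions preserves the hypotheses. Subdivide until $h(y_{j-1},y_j)\le\alpha_+/2$ for all $j$, and repeat the first and last vertices. Put $\bar y_j=y_{j-1}$. Then $S(x,\bar y)\preceq R$, $R'\preceq S(x',y')$ and $h(\bar y,y')\le\alpha_+$. Passing through $S(x,y')$ bounds $\Psi(R')-\Psi(R)$. Exchanging $R$ and $R'$ gives the other direction. ∎

Constants $c,C$ and those in $O(\cdot)$ are absolute. A tilde hides powers of the logarithm of the parameters in the bound. A *$B$-bit float* is a number $b2^e$ with integers $|b|,|e|\le2^B$.

## 3 Related Work

For decomposable classification losses, Samadian et al. (2020) and Alishahi et al. (2026) give upper and lower bounds for sampling under regularization. Lu, Raff and Holt (2023) find uniform sampling hard to beat in practice. Mittal, Mehra and Kimball (2026) compare synthetic datasets with subsets empirically. Uniform convergence of AUC was studied by Agarwal et al. (2005).

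The closest lower bound is that of Liberty, Mitzenmacher, Thaler and Ullman (2016), who show that sampling is a nearly optimal sketch for itemset frequencies. Conjunctions are halfspaces, so their result gives $\tilde\Omega(d^2/\epsilon^2)$ bits for accuracy, and also for AUC, when $1/\epsilon$ is polynomial in $d$. Their amplification argument and that of Andoni et al. (2016) for cuts are the models for the last step of Lemma 4.2. Li, Wang and Woodruff (2021) and Li, Lin and Woodruff (2023) prove sketching bounds for $\ell_p$ objectives, the latter with polynomial savings in fixed dimension. Each of these works treats particular sums. An arbitrary measure requires control of the whole ROC curve, including its tails, by a single query.

Several of our tools are known. Hellinger moduli were introduced into estimation theory by Donoho and Liu (1991). Lemma 4.1 is a form of the discrepancy bound of Alexander (1990), and its distance matrix estimate is a weak version of a theorem of Ball (1992). The sampling estimate in Theorem 5.2 is the sensitive approximation bound (Brönnimann, Chazelle and Matoušek 1999; Har-Peled and Sharir 2011). The upper bound for AUC adapts the chaining argument of Matoušek (1995), with reweighting by partial colorings as in Reis and Rothvoss (2026).

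## 4 Lower Bounds

Throughout this section $d\ge4$. Suppose that $\Psi$ changes noticeably between two nearby staircases. We construct many datasets such that, for any two of them, some query puts the first below the lower staircase and the second above the upper one. No two of these datasets can then share a summary.

### 4.1 Encoding by halfspaces

**Lemma 4.1.** *Let $A\subseteq\{1,\dots,k\}^D$ and $T=7D\sqrt k$. Let $\mathcal S\subseteq\{\pm1\}^A$ be the set of sign patterns of affine functions with no zero on $A$. Then*
$$\max_{\sigma\in\mathcal S}\langle c,\sigma\rangle\ge\|c\|_2/T\quad\text{for all }c\in\mathbb R^A.$$
*Consequently $z/(T\sqrt{|A|})$ lies in the convex hull of $\mathcal S$ for every $z\in\{\pm1\}^A$.*

*Proof.* Add the origin to $A$ with coefficient $c_0=-\sum_a c_a$, so that the coefficients sum to zero. The identity $2\sqrt\pi\,u=\int_0^\infty(1-e^{-tu^2})t^{-3/2}dt$ for $u\geq 0$ gives
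$$E:=-\sum_{a,a'}c_ac_{a'}\|a-a'\|_2=\frac1{2\sqrt\pi}\int_0^\infty\sum_{a,a'}c_ac_{a'}e^{-t\|a-a'\|_2^2}\,t^{-3/2}dt.$$
The Gaussian kernel is positive semidefinite for every $t$. For $t\ge\ln(8D)$ its off-diagonal row sums on $\mathbb Z^D$ are at most $(1+\frac2{7D})^D-1<\frac12$. Hence
$$E\ge\frac{\|c\|_2^2}{2\sqrt{\pi\ln(8D)}}\ge\frac{\|c\|_2^2}{6D}.$$

Let $g(a)=\langle u,a\rangle-b$, with $u$ uniform on the unit sphere and $b$ uniform in $[-k\sqrt D,k\sqrt D]$. Then
$$\mathbb E[\operatorname{sgn}g(a)\operatorname{sgn}g(a')]=1-\frac{\mathbb E|u_1|}{k\sqrt D}\|a-a'\|_2.$$
Since $\mathbb E|u_1|\ge1/(2\sqrt D)$, we get
$$\mathbb E\Big(\sum_a c_a\operatorname{sgn}g(a)\Big)^2\ge\frac{E}{2Dk}\ge\frac{\|c\|_2^2}{12D^2k}.$$
The set $\mathcal S$ is symmetric and contains the all-ones vector. So the term of the origin and the sum of the other terms are each at most $\max_\sigma\langle c,\sigma\rangle$ in absolute value. The inequality follows from $2\sqrt{12}<7$. By separation, the convex hull of $\mathcal S$ contains the Euclidean ball of radius $1/T$. ∎

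The next lemma stores one message at every dyadic scale of probability, so that a single query reads it at all scales.

**Lemma 4.2.** *For every integer $s\ge2$ there are an integer $J\ge1$, numbers $T\ge1$ and $\kappa\in\{1,\frac18\}$, an integer $H=2^{O(\log^3s)}$, a set $Z$ with $|Z|>2^s$, and distributions $V_{z,l}$ on $\{-H,\dots,H\}^d$ for $z\in Z$ and $0\le l\le J$, with the following properties.*

*(i) $2^JJ^2T^2=O(1+d^{-2}s^{1+1/(d-3)}\log^6s)$.*

*(ii) Put $\tau_0=1$, $\tau_l=2^{-l/2}/T$ for $l\ge1$, and $f_l^\pm=\kappa2^{l-J-1}(1\pm\tau_l)$. For every ordered pair $z\ne z'$ there is $w$ with $w_1=1$ and $\|w\|_\infty\le H$ such that $1\le|\langle w,v\rangle|\le H$ on all the supports, and for all $l$,*
$$V_{z,l}(\langle w,v\rangle>0)=f_l^-,\qquad V_{z',l}(\langle w,v\rangle>0)=f_l^+.$$

*Proof.* **The basic construction.** Given $1\le D\le J$, put $k=\lceil2^{J/D}\rceil$ and $T=7D\sqrt k$. Take a set $A$ of $2^J$ points of $\{1,\dots,k\}^D$ and name them by binary strings $(b_1,\dots,b_J)$. A *block of level $l$* consists of the $2^l$ points with given values of $b_{l+1},\dots,b_J$.

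By Cramer's rule, every affine sign pattern on a block is realized by an integer affine function $g$ with $|g|\ge2$ on the block, whose coefficients and values on $A$ are at most $G=2^{O(J^2)}$ in absolute value. Take $G\geq2$ an integer. Put $\Lambda=4G$ and
$$\xi(a)=\sum_{i=1}^Jb_i(a)\Lambda^i,\qquad\Phi(a)=(1,a,\xi(a),\xi(a)^2)\in\mathbb Z^{D+3}.$$

Fix $z:A\to\{\pm1\}$ and a level $l$. Choose a uniformly random block $B$ of level $l$, and let $a_B$ be its first point. By Lemma 4.1 we can draw a function $g$ as above with $\mathbb E\operatorname{sgn}g(a)=\tau_lz(a)$ for all $a\in B$. For $l=0$, use a constant function. Define
$$F(a)=4\Lambda^{2l}g(a)-(\xi(a)-\xi(a_B))^2.$$
On $B$ we have $|\xi(a)-\xi(a_B)|\le2\Lambda^l$, so $F$ has the sign of $g$. Outside $B$ we have $|\xi(a)-\xi(a_B)|\ge\Lambda^{l+1}/2$, so $F<0$.

Write $F(a)=\langle\Phi(a),v\rangle$ with $v$ integral, and let $U_{z,l}$ be the distribution of $v$. Then
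$$U_{z,l}(\langle\Phi(a),v\rangle>0)=2^{l-J-1}(1+\tau_lz(a))\quad\text{for all }a\in A.\tag{1}$$
The inner products are nonzero integers. They and all coordinates are bounded in absolute value by some integer $H_0=2^{O(J^3)}$. Put $H=3H_0$ and $J_0=\lceil\log_2(4s)\rceil$. In both cases below, unused coordinates are set to zero.

**Small dimension: $d\le8J_0+32$.** Take $J=J_0$, $D=\min(d-3,J)$ and $\kappa=1$. Let $Z$ consist of the functions $z:A\to\{\pm1\}$ with sum zero, so $|Z|\ge2^{2^J/2}>2^s$. Let $V_{z,l}=U_{z,l}$.

For $z\ne z'$ there is an $a$ with $z(a)=-1$ and $z'(a)=1$. Then $w=\Phi(a)$ satisfies (ii). Since $k=O(s^{1/(d-3)})$, we have $2^JJ^2T^2=O(s^{1+1/(d-3)}\log^4s)$. This implies (i), because $d=O(\log s)$.

**Large dimension: $d>8J_0+32$.** Put $r=8\lfloor(d-1)/(8J_0+32)\rfloor=\Omega(d/\log s)$. Let $J$ be the least positive integer with $r^22^J>16s$, so $J\le J_0$. Take $D=J$, so $k=2$, and $\kappa=1/8$. Either $J=1$ or $2^J\le32s/r^2$, which gives (i).

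The greedy construction gives a code in $\{\pm1\}^{r/2}$ with minimum distance at least $r/8$ and at least $e^{r/16}$ words. Replace each word $u$ by $(u,-u)$. In the resulting code $\mathcal C$, each ordered pair of distinct words equals $(-1,+1)$ in at least $r/8$ positions. Let $Z$ be the set of all maps $z:[r]\times A\to\mathcal C$. Then $|Z|\ge e^{r^22^J/16}>2^s$.

To draw from $V_{z,l}$, choose $i\in[r]$ uniformly. For each $t\in[r]$, draw $v_t$ from the basic construction at level $l$ for the function $a\mapsto z(t,a)_i$. Output $(0,e_i,v_1,\dots,v_r)$, which has $1+r(J+4)\le d$ coordinates.

Given $z\ne z'$, choose $(t,a)$ where they differ, and a set $I$ of exactly $r/8$ positions with $z(t,a)_i=-1$ and $z'(t,a)_i=1$. Let
$$w=(1,\ -2H_0\mathbf 1_{[r]\setminus I},\ 0,\dots,\Phi(a),\dots,0),$$
with $\Phi(a)$ in the position of $v_t$. The inner product lies in $[-3H_0,-H_0]$ if $i\notin I$, and equals $\langle\Phi(a),v_t\rangle$ if $i\in I$. Now (ii) follows from (1). ∎

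With the parameters of this lemma, define $\eta=1/(4dH)$ and $\alpha_s=1/(384\,JT\,2^{J/2})$. Thus
$$\alpha_s^{-2}=O\big(1+d^{-2}s^{1+1/(d-3)}\log^6s\big).\tag{2}$$

### 4.2 From probabilities to ROC curves

Multiplying a point by a positive number preserves the sign of its linear score but changes its rank. We use this freedom to reproduce a prescribed staircase exactly.

**Lemma 4.3.** *Let $y\le y'$ be nondecreasing vectors in $[0,1]^{K-1}$ with $h(y,y')\le3\alpha_s$. Suppose that the intervals $[y_j,y'_j]$ of positive length all lie in $[0,\frac12]$ or all lie in $[\frac12,1]$. Then there are numbers $t_0>\dots>t_K$, at least $2$ apart, and finitely supported distributions $P_z$, $z\in Z$, with the following property.*

*For every ordered pair $z\ne z'$ there is $w$ with $w_1=1$ and $\|w\|_\infty\le H$ such that, whenever $\|w'-w\|_\infty\le\eta$, the score $\sigma(p)=\langle w',p\rangle/w'_1$ satisfies*
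$$P_z(\sigma>t_j)\le y_j,\qquad P_{z'}(\sigma>t_j)\ge y'_j\qquad(1\le j<K).$$
*The scores of all support points lie in $(t_K,t_0)$, at distance at least $2$ from each $t_j$. All coordinates and all $t_j$ are $O(\log(KH))$-bit floats.*

*Proof.* It suffices to treat $[0,\frac12]$. For $[\frac12,1]$, apply that case to the vectors $(1-y'_{K-j})_j\le(1-y_{K-j})_j$, negate all points and thresholds, and exchange $z$ and $z'$.

**Quantiles.** For $u\in[0,1]$ let $\operatorname{slot}(u)=\min\{j\ge1:y_j\ge u\}$. Put $\gamma=1/(4J)$, and for $0\le l\le J+1$ put
$$u_l=\gamma\sum_{i<l}f_i^-,\qquad\bar u_l=1-\gamma\sum_{i<l}(1-f_i^-).$$
Then $u_1=0$, $u_{J+1}\le\frac12\le\bar u_{J+1}$ and $\bar u_{J+1}-u_{J+1}=1-(J+1)\gamma$. For $0\le l\le J$ and $\theta\in(0,1)$ define
$$\operatorname{up}(l,\theta)=(1-\theta)u_l+\theta u_{l+1},\qquad\operatorname{down}(l,\theta)=(1-\theta)\bar u_l+\theta\bar u_{l+1}.$$
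As $l+\theta$ grows, up is nondecreasing and down is decreasing. The pair $(\operatorname{slot}(\operatorname{up}),\operatorname{slot}(\operatorname{down}))$ therefore takes successive values $(i_1,j_1),\dots,(i_n,j_n)$ with $n\le K$ and
$$i_1\le\dots\le i_n\le j_n\le\dots\le j_1.\tag{3}$$

**Scales.** Let $\Gamma$ be the least power of two that is at least $100KH$. Put $\lambda_\nu=\Gamma^{n+1-\nu}$ and $I_\nu=[\lambda_\nu/2,2H\lambda_\nu]$. The intervals $I_1,\dots,I_n,-I_n,\dots,-I_1$ are disjoint and in decreasing order. By (3), we can choose numbers
$$t_0>o_1>t_1>\dots>o_K>t_K$$
outside these intervals so that $I_\nu\subset(t_{i_\nu},t_{i_\nu-1})$ and $-I_\nu\subset(t_{j_\nu},t_{j_\nu-1})$. The gaps are wide enough to keep these numbers at distance at least $2$ from each other and from the intervals. Each can be taken to be a power of $\Gamma$ times an integer of absolute value at most $\Gamma$.

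**The distributions.** To draw from $P_z$, select each level $l$ with probability $\gamma$. Then draw $\theta$ uniformly and $v\sim V_{z,l}$ independently, and output $\lambda_\nu v$, where $(i_\nu,j_\nu)$ is the pair of slots of $(l,\theta)$. With the remaining probability, draw $u$ uniformly from $(u_{J+1},\bar u_{J+1})$ and output $o_{\operatorname{slot}(u)}e_1$.

Take $w$ from Lemma 4.2. We have $|\langle w'-w,v\rangle|\le\frac14$ and $|w'_1-1|\le\frac14$. Hence $\sigma(\lambda_\nu v)$ lies in $I_\nu$ or $-I_\nu$, according to the sign of $\langle w,v\rangle$. Also $\sigma(te_1)=t$ for all $t$.

Assign a number to each outcome: up if $\langle w,v\rangle>0$, down if $\langle w,v\rangle<0$, and $u$ in the remaining case. The score exceeds $t_j$ exactly when this number is at most $y_j$. Under $P_z$ the number is uniform on $[0,1]$, by the definition of $u_l$ and $\bar u_l$. Therefore $P_z(\sigma>t_j)=y_j$, and
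$$P_{z'}(\sigma>t_j)=y_j+\sum_{l=0}^J\gamma(f_l^+-f_l^-)\Pr_\theta[\operatorname{up}(l,\theta)\le y_j<\operatorname{down}(l,\theta)].\tag{4}$$

**The gain.** All terms of the sum are nonnegative, so we are done if $y'_j=y_j$. Otherwise $y_j<\frac12$. Let $l\le J$ be the largest level with $u_{l+1}\le y_j$, which exists because $u_1=0$. For this level the probability in (4) is $1$. Moreover $y_j\le2^{l+1-J}$: this is trivial for $l=J$, and otherwise follows from $y_j<u_{l+2}$.

Put $\beta=3\alpha_s\le2^{-J/2}$. The term of level $l$ is
$$\gamma\kappa2^{l-J}\tau_l\ \ge\ \frac{2^{l/2-J}}{32JT}\ =\ 4\beta\,2^{(l-J)/2}\ \ge\ 2\beta\sqrt{y_j}+\beta^2\ \ge\ y'_j-y_j.\qquad∎$$

**Lemma 4.4.** *Let $\Psi$ be monotone, $\Delta\geq0$ and $\omega(\alpha_s)>2\Delta$. Then there are datasets $X_z$, $z\in Z$, a point $p_0$, and numbers $\psi^+>\psi^-+\Delta$ with the following property. For every ordered pair $z\ne z'$ there is $w$ with $\|w\|_\infty\le H$ such that*
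$$\Psi(X_z,q)\le\psi^-,\qquad\Psi(X_{z'},q)\ge\psi^+$$
*for all queries $q(p)=\langle w',p-p_0\rangle$ with $\|w'-w\|_\infty\le\eta$. The coordinates of the data are $O(\log^3s)$-bit floats.*

*Proof.* Suppose first that $\Psi(S(x,y'))-\Psi(S(x,y))>2\Delta$ with $h(y,y')\le\alpha_s$. Replace $y'$ by $\max(y,y')$. Take a grid of $O(1/\alpha_s)$ points of $[0,1]$, including $0$ and $1$, whose consecutive points have $h$-distance at most $\alpha_s$. Round $y$ down and $y'$ up to this grid. By monotonicity the gap in $\Psi$ does not decrease, and now $h(y,y')\le3\alpha_s$.

Deleting an unmarked index $j$ with $(y_j,y'_j)=(y_{j+1},y'_{j+1})$ changes neither profile. So we may assume $K=O(1/\alpha_s)=s^{O(1)}$.

Let $y''_j$ be the median of $y_j,\frac12,y'_j$. Both $(y,y'')$ and $(y'',y')$ satisfy the hypothesis of Lemma 4.3. For one of these pairs, the two staircases have values $\psi^-$ and $\psi^+>\psi^-+\Delta$. Apply Lemma 4.3 to that pair.

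Let $N$ put mass $x_j-x_{j-1}$ at $t_je_1$ for $1\le j\le K$. Set $X_z=(P_z,N)$ and $p_0=(t_{j_0}-1)e_1$. The profile of $(X_z,q)$ is exactly $S(x,\tilde y)$ with $\tilde y_j=P_z(\sigma>t_j)$, and likewise for $z'$. Monotonicity gives the claim.

If instead $\omega_-(\alpha_s)>2\Delta$, treat $x\le x'$ in the same way, deleting unmarked indices $j$ with $(x_j,x'_j)=(x_{j-1},x'_{j-1})$. Use the distributions of Lemma 4.3 as the negative class. Put positive mass $y_j-y_{j-1}$ at $t_{j-1}e_1$, take $p_0=(t_{j_0}+1)e_1$, and exchange $z$ and $z'$. ∎

### 4.3 Lower bound for sketches

**Theorem 4.5.** *If a monotone measure has an $s$-bit $\epsilon$-sketch, with $s\ge2$, then $\omega(\alpha_s)\le4\epsilon$. It is enough that the sketch works for datasets whose coordinates are $C\log^3s$-bit floats.*

*Proof.* Otherwise apply Lemma 4.4 with $\Delta=2\epsilon$. Since $|Z|>2^s$, two of the datasets have the same sketch. On some query their values differ by more than $2\epsilon$, so the decoder fails on one of them. ∎

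### 4.4 Lower bound for coresets

A coreset with real points and weights is not a finite string, and rounding it may change a discontinuous measure. We handle the points by perturbing the query. We handle the weights by first proving that the measure cannot vary much at very small scales.

**Theorem 4.6.** *Suppose that every dataset has an $\epsilon$-coreset of size at most $m$ for a monotone measure. Then $\omega(\alpha)\le20\epsilon$ for some $\alpha\in(0,1]$ with*
$$\alpha^{-2}=O\big(1+d^{-1}m^{1+1/(d-3)}\log^{12}(m+d)\big).$$

*Proof.* Fix $s$ and $p_0$ for the moment. List a coreset as $p_1,\dots,p_m$, padding with points of weight zero. Its profile under $\langle w',\cdot-p_0\rangle$ depends only on the labels, the weights, and the weak order of the numbers $\langle w',p_0\rangle,\dots,\langle w',p_m\rangle$.

**Types.** Put $L=9(m+1)^2d^2H^2$. The *type* of the list consists of the signs, in $\{-,0,+\}$, of
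$$\langle Le_a+ie_b,\ p_j-p_{j'}\rangle\qquad(a,b\in[d],\ i\in\{-L,\dots,L\},\ 0\le j,j'\le m).$$
Any $n$ affine functions on $\mathbb R^e$ have at most $(2n+1)^e$ sign patterns. So a type is described by $O(md(\log(md)+\log^3s))$ bits.

We claim that for every type and every $w$ with $\|w\|_\infty\le H$, some $w'$ with $\|w'-w\|_\infty\le\eta$ induces the same weak order on all lists of that type.

For $v=p_j-p_{j'}$, the type determines the signs of the coordinates and which of them are largest in absolute value. If $v\ne0$, it thus determines $\bar v=v/\|v\|_\infty$ within $1/L$ in each coordinate. Fix one list of the type, and draw $w'$ uniformly from the cube of radius $\eta$ around $w$. For each nonzero difference $v$ of this list,
$$\Pr\big[|\langle w',\bar v\rangle|\le2dH/L\big]\le\frac{2dH}{L\eta}<\frac1{(m+1)^2}.$$
Some $w'$ avoids all these events. Since $\|w'\|_1\le2dH$, changing $\bar v$ by $1/L$ in each coordinate does not change the sign of $\langle w',\bar v\rangle$. This proves the claim.

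**Very small scales.** Let $s_0=(m+d)^{Cd}$ for a large integer $C$, and put $\alpha_0=\alpha_{s_0}$. By (2), $\alpha_0\ge(m+d)^{-O(d)}$. We show that $\omega(\alpha_0)\le4\epsilon$.

If not, apply Lemma 4.4 with $s=s_0$ and $\Delta=2\epsilon$. Fix a representative list of each type. Linear functions induce at most $(2(m+1)^2+1)^d$ weak orders on it. For each $z$, record the type of a coreset of $X_z$. For each order of the representative, also record whether that order, with the labels and weights of this coreset, gives a value above $(\psi^-+\psi^+)/2$.

The record has at most $s_0$ bits, so two indices $z\ne z'$ share it. Take $w$ from Lemma 4.4 and $w'$ from the claim. Under this query the two coresets have the same order, and it is one of the recorded orders. But their values are at most $\psi^-+\epsilon$ and at least $\psi^+-\epsilon$, on opposite sides of the midpoint. This is a contradiction.

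**The stated scale.** Let $s=\lceil C'md\log^3(m+d)\rceil$ for a large constant $C'$, and suppose that $\omega(\alpha_s)>20\epsilon$. Apply Lemma 4.4 with $\Delta=10\epsilon$. For each $z$, record the type and labels of a coreset of $X_z$, and its weights rounded down to multiples of $\alpha_0^2/(4m)$. This takes $O(md(\log(m+d)+\log^3s))\le s$ bits, so two indices share a record.

Choose $w'$ as before. The two coresets have the same order, so corresponding vertices of their profiles differ by at most $\alpha_0^2/4$ in each coordinate. Their $h$-distances are therefore at most $\alpha_0/2$. By Lemma 2.4 the two values differ by at most $2\omega(\alpha_0)\le8\epsilon$. Hence $\psi^+-\psi^-\le10\epsilon$, a contradiction.

So $\alpha=\alpha_s$ satisfies $\omega(\alpha)\le20\epsilon$. The bound on $\alpha^{-2}$ follows from (2) and $d^{1/(d-3)}\le4$. ∎

## 5 Uniform Coresets for Every Measure

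We use the following sampling theorem.

**Theorem 5.1 (Li, Long and Srinivasan 2001).** *Consider a class of sets of VC dimension $d'$, and let $0<\zeta,\delta<1$ and $0<v\le\frac12$. Draw at least $C\zeta^{-2}v^{-1}(d'\log(1/v)+\log(1/\delta))$ independent samples. With probability at least $1-\delta$, the true and empirical probabilities $a,b$ of every set in the class satisfy $|a-b|\le\zeta(a+b+v)$.*

**Theorem 5.2.** *Let $0<\alpha_\pm\le1$. Draw at least $C\alpha_\pm^{-2}(d\log(2/\alpha_\pm)+\log(1/\delta))$ points from the positive and negative class respectively. With probability at least $1-\delta$, the sample is an $(\omega_+(\alpha_+)+\omega_-(\alpha_-))$-coreset for all monotone measures simultaneously.*

*Proof.* Consider one class, and let $\alpha=\alpha_\pm/2$. Apply Theorem 5.1 to open and closed halfspaces, for each power of two $v\in[\alpha^2/2,\frac12]$, with $\zeta=\alpha/(4\sqrt v)$. There are $O(\log(2/\alpha))$ such $v$, so the stated sample size suffices for a union bound.

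If $a+b\le\alpha^2$, then $|\sqrt a-\sqrt b|\le\alpha$. Otherwise one of these $v$ has $v\le a+b\le4v$, and
$$|\sqrt a-\sqrt b|\le\frac{|a-b|}{\sqrt{a+b}}\le2\zeta\sqrt{a+b}\le\alpha.$$
The same holds for complements, so $h(a,b)\le\alpha$ for all halfspaces. For any query, match the vertices of the two ROC curves at equal thresholds and apply Lemma 2.4. ∎

We can now prove the main result.

**Theorem 5.3 (Optimality of uniform sampling).** *Let $d\ge4$, and let $\Psi$ be a monotone measure or an arbitrary function of the confusion matrix. Each conclusion below holds for every dataset with probability at least $1-e^{-d}$.*

*(a) If every dataset has an $\epsilon$-coreset of size at most $m$, then a stratified uniform sample of size*
$$O\big(d+m^{1+1/(d-3)}\log^{13}(m+d)\big)$$
*is a $40\epsilon$-coreset.*

*(b) If there is an $s$-bit $\epsilon$-sketch, with $s\ge2$, then a stratified uniform sample of size*
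$$O\big(d+d^{-1}s^{1+1/(d-3)}\log^7s\big)$$
*is an $8\epsilon$-coreset. The sketch need only work for coordinates that are $C\log^3s$-bit floats.*

*Proof.* For monotone $\Psi$, take $\alpha$ from Theorem 4.6 or Theorem 4.5. Apply Theorem 5.2 with $\alpha_\pm=\alpha$ and $\delta=e^{-d}$.

Now let $\Psi$ depend only on the marked point. Monotonicity was used only in Lemmas 2.4 and 4.4. Lemma 2.4 now follows by changing the two coordinates of the mark one at a time.

For Lemma 4.4 we may take $K=2$ and $y_1\le y'_1$, with no rounding. It is then enough to have equality in both bounds of Lemma 4.3, since $z$ and $z'$ can be exchanged if $\Psi$ decreases. In the case $[0,\frac12]$ the first bound is already an equality, and the value in (4) does not depend on the pair. Mix every $P_z$, in a common proportion, with the distribution having mass $y_1$ at $o_1e_1$ and mass $1-y_1$ at $o_2e_1$. A suitable proportion makes the second bound an equality too. Reflection handles $[\frac12,1]$, and the negative class is treated in the same way. ∎

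On data of the stated precision, the sample in (b) occupies $\tilde O(d^2+s^{1+1/(d-3)})$ bits. The following form of the lower bounds is convenient in applications.

**Corollary 5.4.** *Let $d\ge4$. If $\omega(\alpha)>20\epsilon$ for some $0<\alpha\le c$, then in the worst case $\epsilon$-coresets need $\tilde\Omega(d\,\alpha^{-2+2/(d-2)})$ points, and $\epsilon$-sketches need $\tilde\Omega(d^2\alpha^{-2+2/(d-2)})$ bits.*

*Proof.* Since $\omega$ is nondecreasing, $\alpha$ exceeds the values given by Theorems 4.5 and 4.6. For small $c$ the additive constant in their bounds can be dropped. Solve for $m$ and $s$, using $d^{1/(d-2)}\le2$. ∎

In particular, for $d\geq4$, coresets of size independent of the data exist for every $\epsilon>0$ if and only if $\omega(\alpha)\to0$ as $\alpha\to0$.

## 6 Coresets for AUC and Related Measures

Let $x(y)$ be the abscissa of the ROC curve at height $y$. The normalized partial AUC over false positive rates up to $\phi\in(0,1]$ and the average precision (the area under the precision-recall curve) are
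$$\mathrm{pAUC}_\phi=\int_0^1\Big(1-\frac{x(y)}\phi\Big)_+dy,\qquad\mathrm{AP}=\int_0^1\frac{y}{y+\rho\,x(y)}\,dy.$$
AUC is the case $\phi=1$.

**Theorem 6.1.** *Let $\mu=1/\phi$ for $\mathrm{pAUC}_\phi$, and $\mu=\rho\ge1$ for $\mathrm{AP}$. Let $\epsilon\le c$ and $d\ge\max(4,\log(\mu/\epsilon))$. The optimal size of an $\epsilon$-coreset is $\tilde\Theta(d\mu/\epsilon^2)$, and stratified uniform sampling attains it. Every $\epsilon$-sketch needs $\tilde\Omega(d^2\mu/\epsilon^2)$ bits.*

*Proof.* As functions of $\sqrt x$, the two integrands have Lipschitz constants at most $2\sqrt\mu$ and $\sqrt{\mu/y}$. Hence $\omega_-(\alpha)\le2\alpha\sqrt\mu$.

For pAUC, $\omega_+(\alpha)\le2\alpha$, because heights change by at most $2\alpha$. Up to an additive constant, AP is the integral of $\rho y/(y+\rho x)^2$ over the region below the curve. In the coordinates $(x,\sqrt y)$ this density is at most $2\rho\min\{(\rho x)^{-1/2},(\rho x)^{-2}\}$, whose integral over $x$ is at most $6$. So $\omega_+(\alpha)\le6\alpha$. Theorem 5.2 gives the upper bound.

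For the lower bounds take $K=2$ and $y_1=0$, and let $\alpha\le1/\sqrt{2\mu}$. Decrease $x_1$ from $1/(2\mu)$ by $\alpha/\sqrt{2\mu}$. This move has $h$-distance at most $\alpha$. Along it, either measure has derivative at least $\mu\int_0^1\frac49y\,dy=2\mu/9$ in absolute value. Hence $\omega(\alpha)\ge\alpha\sqrt\mu/7$. Apply Corollary 5.4 with $\alpha=141\epsilon/\sqrt\mu$. ∎

In low dimension, AUC has coresets that are polynomially smaller than uniform samples.

**Theorem 6.2.** *Let $d\ge2$ and $\epsilon\le c$. Every dataset has a subset $\epsilon$-coreset for AUC of size $O(d\,\epsilon^{-2+2/d})$. In the worst case, subset coresets need $\Omega(d^{-2}\epsilon^{-2+2/d})$ points, and also $\tilde\Omega(d\,\epsilon^{-2+2/d})$ points.*

*Proof.* The upper bound is proved in the appendix.

For the lower bound, let $D=d-1$ and let $A$ consist of $n$ points of $\{1,\dots,k\}^D$, where $k=\lceil n^{1/D}\rceil$. Let $P$ be uniform on $A\times\{1\}$, and let $N$ be concentrated at the origin. A reweighting $P'$ that drops at least half the points has $\|P-P'\|_2\ge(2n)^{-1/2}$.

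A linear query with sign pattern $\sigma$ on the positives has AUC equal to $(1+\langle P,\sigma\rangle)/2$. By Lemma 4.1, some query has error at least $1/(28D\,n^{d/(2D)})$. Taking $n$ just below $(28D\epsilon)^{-2+2/d}$ gives the first lower bound.

The second lower bound follows from the first when $d<\max(4,\log(1/\epsilon))$, and from Theorem 6.1 otherwise. ∎

Uniform sampling needs $\Omega(\epsilon^{-2})$ points for AUC in every dimension. Indeed, with equal positive masses at $\pm e_1$ and a negative at the origin, the sample AUC of the query $p\mapsto p_1$ is a binomial proportion. Comparing with Theorem 6.2 for fixed $d$ shows that **the exponent in Theorem 5.3(a) cannot be smaller than $1+1/(d-1)$.**

## 7 Conclusion

For linear classifiers in at least logarithmic dimension, stratified uniform sampling is a worst-case optimal summary for every monotone measure. The losses are logarithmic factors and an additive $O(d)$ in size, and a constant factor in error. Dependence on ranks alone is essential: the mean score of a class is preserved exactly by one synthetic point.

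The best exponent in Theorem 5.3(a) lies between $1+1/(d-1)$ and $1+1/(d-3)$, and we do not determine it. Our results also leave room for better coresets on particular datasets, and for subsets designed for one training algorithm.

## Appendix: Upper Bound for AUC

We use three known results.

- (Wenocur and Dudley 1981.) If $f_0$ is fixed and $f$ ranges over a $D$-dimensional space of functions, the sets $\{f_0+f>0\}$ have VC dimension at most $D$.
- (Haussler 1995.) For $0<\delta\le1$, a class of VC dimension $D$ has a $\delta$-cover by at most $e(D+1)(2e/\delta)^D$ of its members in $L_1$ of any probability distribution.
- (Lovett and Meka 2015, with a compactness argument.) Let $v_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

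**Covering numbers.** AUC depends only on the linear part $w$ of the query. Call $w$ generic if $w_d\ne0$ and distinct data points have distinct scores. For any $w$, any generic $u$ and small $\zeta>0$, the vectors $w\pm\zeta u$ are generic. Under every weighting of the data, the average of their AUCs is the AUC of $w$. So it suffices to consider generic $w$, scaled to have $w_d=\pm1$.

For these, the AUC is $\mathbb E_{p\sim P}\,g_w(p)$, where
$$g_w(p)=N\{p':\langle w,p-p'\rangle>0\}+\tfrac12N\{p\}\in[0,1].$$
Let $D=d-1$. For each sign of $w_d$, the sets $\{(p,p'):\langle w,p-p'\rangle>0\}$ have VC dimension at most $D$. For any distribution $U$, the distance $\|g_w-g_{w'}\|_{L_1(U)}$ is at most the $U\times N$ probability of the symmetric difference of the corresponding sets. Hence the functions $g_w$ have a $\delta$-cover in $L_1(U)$ of size at most $(C_0/\delta)^D$, for an absolute constant $C_0$.

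**One reduction step.** Suppose $P$ has $n\ge200$ atoms $p_i$ with weights $\pi_i$. Consider its $n'=\lceil n/2\rceil$ lightest atoms, each of weight at most $2/n$, and let $U$ be uniform on them. Restrict all functions to these atoms.

Let $\mathcal G_0=\{0\}$, and for $j\ge1$ let $\mathcal G_j$ be a $2^{-j}$-cover as above. There are finitely many functions $g_w$, so we stop at a cover containing all of them. Link each $g\in\mathcal G_j$ to a $g'\in\mathcal G_{j-1}$ within distance $2^{1-j}$. Since $|g-g'|\le1$, the vector $(\pi_i(g-g')(p_i))_i$ has Euclidean norm $O(2^{-j/2}n^{-1/2})$.

Let $j_*$ be the largest integer, possibly negative, with $(C_02^{j_*})^D\le n'/100$. Give the links of level $j$ the parameter $c_j=5\sqrt{D(j-j_*)_+}$. Add the vector $(\pi_i)_i$ with parameter $0$. The sum in the Lovett–Meka condition is at most
$$1+\frac{n'}{100}\Big(\sum_{i\ge0}2^{-Di}+\sum_{i\ge1}2^{Di}4^{-Di}\Big)\le1+\frac{3n'}{100}\le\frac{n'}{16}.$$

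Take the resulting $\chi$, negated if necessary so that at least $n'/4$ coordinates equal $-1$. Replace each light weight $\pi_i$ by $\pi_i(1+\chi_i)$. This preserves the total mass and removes at least $n/8$ atoms. Each $g_w$ is a sum of one link from each level, and $2^{-j_*}=O(n^{-1/D})$. So every AUC changes by at most
$$\sum_{j>j_*}O\big(\sqrt{D(j-j_*)}\;2^{-j/2}n^{-1/2}\big)=O\big(\sqrt D\,n^{-d/(2D)}\big).$$

**Iteration.** Repeat until at most $n_*=Cd\,\epsilon^{-2+2/d}$ atoms remain. The support sizes decrease geometrically, so the total error is $O(\sqrt D\,n_*^{-d/(2D)})$. This is at most $\epsilon/2$ for large $C$. Finally, fix the new positive class and reduce the negative class in the same way. The result is a subset $\epsilon$-coreset of size at most $2n_*$. ∎
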